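\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\setN}{\mathcal N}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\vm}{\mathbf m}
\newcommand{\Q}{\mathbf Q}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof of GenQSGD for Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GenQSGD is a federated learning algorithm of Li, Cui, and Lau in which workers run different numbers of local iterations and all messages are quantized. Its non-convex convergence theorem is proved by following the risk through every local iteration and then accounting separately for quantization. This paper gives a shorter proof. We apply smoothness once to a whole global iteration and finish with an inequality stating that a square is nonnegative. The risk is never evaluated at an intermediate model, and no term has to be absorbed by restricting the step size. The proof is self-contained and yields the full theorem, with two of its constants reduced.
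\end{abstract}

\section{Introduction}
In federated learning (FL), workers train a common model while keeping their data. To save communication, they take several stochastic gradient descent (SGD) steps between transmissions and quantize what they send. GenQSGD \cite{GenQSGD} lets each worker use its own number of steps and lets each node, including the server, use its own quantization precision. The main theorem on GenQSGD, \cite[Theorem 1]{GenQSGD}, bounds its convergence error on a non-convex problem. The parameter optimization in \cite{GenQSGD} rests on this bound, which is extended to varying step sizes in \cite{Framework}.

Two lines of analysis are closest to this paper. The first follows the average of the local models through the local iterations \cite{Stich,YuHao,FedPAQ}. In \cite{GenQSGD}, the authors take this route and combine three inequalities. One extends \cite[Theorem 3]{YuHao} and sums the decrease of the risk over the local iterations. The other two extend \cite[Lemmas 6 and 8]{FedPAQ} and control the effect of quantization on the risk and on the model. The second line regards a global iteration as one inexact gradient step \cite{SCAFFOLD,FedNova,FedCOM,Fradin}, and we borrow this viewpoint. Its difficulty is that the sampling noise of a local step is correlated with the gradients at later steps. The usual way to separate the two doubles the variance term and calls for a step size inversely proportional to the number of local iterations; see, e.g., \cite[Lemma C.1]{Fradin}. Moreover, these analyses bound the gradients at the global models, whereas \cite[Theorem 1]{GenQSGD} concerns the averaged local models. Hence, they do not give that theorem.

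This paper proves the theorem with one descent inequality per global iteration. The idea is to keep the correlated term instead of bounding it. If $\x$ is the global model, $\vd$ is the average local update, and $L$ is the smoothness constant, this term merely replaces $\nabla f(\x)$ by the nearby vector $\nabla f(\x)+L\vd$ in an inner product. One expansion of a square then turns that inner product into the required squared gradient norms. It accounts for the correlation, the drift of the workers, and the passage to the averaged models at once. The individual estimates are elementary and standard. To our knowledge, this way of combining them is new.

{\bf Notation}: Vectors are written in boldface, $\|\cdot\|_2$ is the Euclidean norm, and $\mathbb Z_+=\{1,2,\cdots\}$. For square-integrable random vectors, we write
\[
\langle\va,\vb\rangle\triangleq\E\left[\va^T\vb\right],\qquad
\|\va\|\triangleq\left(\E\left[\|\va\|_2^2\right]\right)^{1/2}.
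\]
These are an inner product and its norm. Orthogonality always refers to this inner product.

\section{System Model}
We recall the part of the model in \cite{GenQSGD} that the theorem uses. A server, indexed by $0$, communicates with workers indexed by $\setN\triangleq\{1,\cdots,N\}$. The data of worker $n$ are described by a random variable $\zeta_n$. A model $\x\in\mathbb R^D$ has loss $F(\x;\zeta_n)$ and expected loss $f_n(\x)\triangleq\E[F(\x;\zeta_n)]$ at worker $n$. Training addresses the following possibly non-convex problem.
\begin{Prob}[Risk Minimization]\label{Prob:ML}
\[
f^*\triangleq\min_{\x}f(\x),\quad\text{where}\quad f(\x)\triangleq\frac1N\sum_{n\in\setN}f_n(\x).
\]
\end{Prob}

Node $n\in\{0\}\cup\setN$ passes each outgoing message through a random quantizer $\Q(\cdot;s_n)$ with parameter $s_n\in\mathbb Z_+$.
\begin{Asump}[Random Quantization]\label{As:Q}
For each $s$, there is a constant $q_s\geq0$ such that $\E[\Q(\y;s)]=\y$ and $\E[\|\Q(\y;s)-\y\|_2^2]\leq q_s\|\y\|_2^2$ for every $\y\in\mathbb R^D$.
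\end{Asump}

We abbreviate $\tilde q_n\triangleq q_{s_0}+q_{s_n}+q_{s_0}q_{s_n}$ for $n\in\setN$.

\section{Algorithm Description and Convergence Analysis}
In this section, we first recall GenQSGD. We then state its convergence theorem and give the short proof.

\subsection{Algorithm Description}
Algorithm~\ref{Alg} runs $K_0$ global iterations. In each of them, worker $n$ takes $K_n$ SGD steps with mini-batch size $B$ and step size $\gamma$.

\begin{algorithm}[t]
\caption{GenQSGD \cite{GenQSGD}}\label{Alg}
\begin{algorithmic}[1]
\STATE All nodes start from a common model $\hat\x^{(1)}$.
\FOR{$k_0=1,\cdots,K_0$}
\STATE Each worker $n$ sets $\x_n^{(k_0,0)}=\hat\x^{(k_0)}$. For $k=0,\cdots,K_n-1$, it draws a new mini-batch $\mathcal B$ and sets
\[
\x_n^{(k_0,k+1)}=\x_n^{(k_0,k)}-\frac{\gamma}{B}\sum_{\xi\in\mathcal B}\nabla F\big(\x_n^{(k_0,k)};\xi\big).
\]
\STATE From the quantized uploads, the server forms
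\[
\Delta\hat\x^{(k_0)}=\frac1N\sum_{n\in\setN}\Q\big(\x_n^{(k_0,K_n)}-\hat\x^{(k_0)};s_n\big).
\]
\STATE After the quantized multicast, all nodes set
\[
\hat\x^{(k_0+1)}=\hat\x^{(k_0)}+\Q\big(\Delta\hat\x^{(k_0)};s_0\big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the standard stochastic model underlying \cite{GenQSGD,YuHao}. A mini-batch of worker $n$ consists of $B$ independent copies of $\zeta_n$, sample gradients satisfy $\E[\nabla F(\x;\zeta_n)]=\nabla f_n(\x)$, and every mini-batch and every call to a quantizer uses fresh independent randomness. In \cite{GenQSGD}, $\hat\x^{(1)}$ is itself the output of a quantizer. We condition on it throughout and treat it as fixed.

\subsection{Convergence Analysis}
The remaining hypotheses are also those of \cite{GenQSGD}. The inequalities are required for all $n\in\setN$ and $\x,\y\in\mathbb R^D$, with positive constants $L$, $\sigma$, and $G$.
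\begin{Asump}[I.I.D. Samples]\label{As:IID}
The variables $\zeta_1,\cdots,\zeta_N$ are i.i.d. In particular, $f_n=f$.
\end{Asump}
\begin{Asump}[Smoothness]\label{As:L}
$f_n$ is differentiable, and $\|\nabla f_n(\x)-\nabla f_n(\y)\|_2\leq L\|\x-\y\|_2$.
\end{Asump}
\begin{Asump}[Bounded Variances]\label{As:Var}
$\E[\|\nabla F(\x;\zeta_n)-\nabla f_n(\x)\|_2^2]\leq\sigma^2$.
\end{Asump}
\begin{Asump}[Bounded Second Moments]\label{As:G}
$\E[\|\nabla F(\x;\zeta_n)\|_2^2]\leq G^2$.
\end{Asump}

Let $K\triangleq\max_{n\in\setN}K_n$ and $S\triangleq\sum_{n\in\setN}K_n$, and let $N_k$ count the workers with $K_n\geq k$. The averaged local models are
\[
\bar\x^{(k_0,k)}\triangleq\frac1N\sum_{n\in\setN}\x_n^{(k_0,\min\{k,K_n\})},\quad k=0,\cdots,K.
\]

\begin{Thm}[Convergence of GenQSGD]\label{Thm:main}
Under Assumptions~\ref{As:Q}--\ref{As:G}, for all $\gamma>0$ and $K_0,K_1,\cdots,K_N,B\in\mathbb Z_+$,
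\begin{align}
&\frac{1}{K_0S}\sum_{k_0=1}^{K_0}\sum_{k=1}^{K}N_k\,\E\left[\big\|\nabla f\big(\bar\x^{(k_0,k-1)}\big)\big\|_2^2\right]\nonumber\\
&\quad\leq\frac{2N\left(f(\hat\x^{(1)})-f^*\right)}{\gamma K_0S}+\frac{11}{3}\gamma^2K^2G^2L^2\nonumber\\
&\qquad+\frac{L\gamma\sigma^2}{NB}+\frac{L\gamma G^2}{S}\sum_{n\in\setN}\tilde q_nK_n^2.\label{eq:main}
\end{align}
\end{Thm}

The statement of \cite[Theorem 1]{GenQSGD} is \eqref{eq:main} for $\gamma\leq1/L$, with $4$ in place of $11/3$ and with the last term doubled. It is therefore implied by Theorem~\ref{Thm:main}.

\begin{IEEEproof}
For any square-integrable random vectors $\va,\vb,\vc$,
\begin{align}
\|\vc\|^2\leq2\langle\va,\vb\rangle+\|\va-\vc\|^2+\|\vb-\vc\|^2,\label{eq:square}
\end{align}
because the right side minus the left side is $\|\va+\vb-\vc\|^2$.

Fix $k_0$, and write $\x$, $\x^+$, $\x_n^k$, $\bar\x^k$ for $\hat\x^{(k_0)}$, $\hat\x^{(k_0+1)}$, $\x_n^{(k_0,k)}$, $\bar\x^{(k_0,k)}$. Let $\sum_{n,k}$ run over the $S$ pairs with $n\in\setN$ and $0\leq k<K_n$. Put $\vd_n\triangleq\x_n^{K_n}-\x$ and
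\[
\vd\triangleq\frac1N\sum_{n\in\setN}\vd_n,\qquad
\vm\triangleq-\frac{\gamma}{N}\sum_{n,k}\nabla f(\x_n^k).
\]

\emph{Step 1 (Moments).} By Assumption~\ref{As:G}, each local step has norm at most $\gamma G$. The triangle inequality gives
\begin{align}
\|\x_n^k-\x\|,\ \|\bar\x^k-\x\|\leq\gamma Gk,\qquad\|\vd\|\leq\gamma GK.\label{eq:move}
\end{align}
The difference $\vd-\vm$ is $-\gamma/N$ times the sum of the $S$ mini-batch gradient errors. Each error has mean zero given the earlier draws, so the errors are mutually orthogonal. By Assumption~\ref{As:Var},
\begin{align}
\|\vd-\vm\|^2\leq\frac{\gamma^2S\sigma^2}{N^2B}\triangleq V_1.\label{eq:noise}
\end{align}
The quantization errors have mean zero given the quantizer inputs. Apply Assumption~\ref{As:Q} to the server and then to the workers, and use the convexity of $\|\cdot\|^2$:
\begin{align}
\|\x^+-\x\|^2&\leq(1+q_{s_0})\Big(\|\vd\|^2+\frac1N\sum_{n\in\setN}q_{s_n}\|\vd_n\|^2\Big)\nonumber\\
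&\leq\|\vd\|^2+\frac1N\sum_{n\in\setN}\tilde q_n\|\vd_n\|^2\leq\|\vd\|^2+V_2,\label{eq:quant}
\end{align}
where $V_2\triangleq\frac{\gamma^2G^2}{N}\sum_{n\in\setN}\tilde q_nK_n^2$ comes from \eqref{eq:move}.\footnote{By \eqref{eq:move} and \eqref{eq:quant}, all iterates are square-integrable. Since $\|\nabla f\|_2\leq G$ everywhere, all expectations below are finite.}

\emph{Step 2 (Descent).} The difference $\x^+-\x-\vm$ consists of sampling and quantization errors, so it is orthogonal to $\nabla f(\x)$. Assumption~\ref{As:L} implies $f(\y)\leq f(\x)+\nabla f(\x)^T(\y-\x)+\frac L2\|\y-\x\|_2^2$ \cite[Lemma 1.2.3]{Nesterov}. Taking $\y=\x^+$ and using \eqref{eq:quant}, we get
\begin{align}
&\E[f(\x^+)-f(\x)]\leq\langle\nabla f(\x),\vm\rangle+\frac L2\left(\|\vd\|^2+V_2\right)\nonumber\\
&\qquad\qquad\leq\langle\nabla f(\x)+L\vd,\vm\rangle+\frac L2(V_1+V_2).\label{eq:descent}
\end{align}
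The second line uses $\|\vd\|^2\leq2\langle\vd,\vm\rangle+V_1$, which follows from \eqref{eq:noise} and \eqref{eq:square} with $\va=\vc=\vd$ and $\vb=\vm$.

\emph{Step 3 (Summation).} Apply \eqref{eq:square} with
\[
\va=\nabla f(\x)+L\vd,\quad\vb=\nabla f(\x_n^k),\quad\vc=\nabla f(\bar\x^k).
\]
By Assumption~\ref{As:L} and \eqref{eq:move}, $\|\va-\vc\|\leq\gamma GL(K+k)$ and $\|\vb-\vc\|\leq2\gamma GLk$. Now average over the $S$ pairs $(n,k)$. The average of $\vb$ is $-\frac{N}{\gamma S}\vm$. The averages of $k$ and $k^2$ are at most $K/2$ and $K^2/3$, so that of $(K+k)^2+4k^2$ is at most $\frac{11}{3}K^2$. Bounding $-\langle\va,\vm\rangle$ by \eqref{eq:descent}, we obtain
\begin{align}
\frac1S\sum_{n,k}\|\nabla f(\bar\x^k)\|^2&\leq\frac{2N}{\gamma S}\E[f(\x)-f(\x^+)]\nonumber\\
&\hspace{-25pt}+\frac{11}{3}\gamma^2K^2G^2L^2+\frac{NL}{\gamma S}(V_1+V_2).\label{eq:round}
\end{align}
On the left, $\bar\x^{k-1}$ occurs $N_k$ times. On the right, $V_1$ and $V_2$ give exactly the last two terms of \eqref{eq:main}. Average \eqref{eq:round} over $k_0=1,\cdots,K_0$. The risk differences telescope, and $f\geq f^*$ yields \eqref{eq:main}.
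\end{IEEEproof}

\begin{Rmk}[Comparison with Earlier Proofs]
Step 1 contains the usual moment bounds, whose counterparts are also needed in \cite{GenQSGD}; compare \cite{Stich}, \cite[Lemma 1]{YuHao}, and \cite[Lemma 8]{FedPAQ}. The saving is in the rest. The argument of \cite{GenQSGD,YuHao} writes a descent inequality for each local iteration, whose effective step size $\gamma N_k/N$ varies with $k$. It splits that step into mean and noise, polarizes the inner product, applies Jensen's inequality over the active workers, and removes a squared gradient term using $\gamma\leq1/L$. It then sums over the local iterations and adds a second smoothness argument to pass from $\bar\x^K$ to $\x^+$. Here, all of this is replaced by one use of the smoothness bound and two uses of \eqref{eq:square}.

In Step 2, $\vm$ and $\vd-\vm$ need not be orthogonal. The customary bound $\|\vd\|^2\leq2\|\vm\|^2+2\|\vd-\vm\|^2$ would double $V_1$ and leave $\|\vm\|^2$ to be absorbed by a small step size. Moving $L\vd$ into the inner product avoids both. The range $\gamma>1/L$ is covered only as a by-product, since the right side of \eqref{eq:main} then exceeds the trivial bound $G^2$.
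\end{Rmk}

\begin{Rmk}[Generality of the Proof]
The averaged models enter only through the choice of $\vc$ in Step 3. Choosing $\vc=\nabla f(\x)$ gives $\|\va-\vc\|\leq\gamma GLK$ and $\|\vb-\vc\|\leq\gamma GLk$. Hence, the right side of \eqref{eq:main}, with $4/3$ in place of $11/3$, bounds $\frac1{K_0}\sum_{k_0=1}^{K_0}\E[\|\nabla f(\hat\x^{(k_0)})\|_2^2]$. This is a guarantee for the global models that the nodes actually hold.

Also, \eqref{eq:round} involves only one global iteration. If that iteration uses step size $\gamma^{(k_0)}$, multiplying \eqref{eq:round} by $\gamma^{(k_0)}$ before summing proves the extension in \cite[Theorem 1]{Framework}. The rescaling of messages used there has no effect, because $\y\mapsto\gamma\Q(\y/\gamma;s)$ satisfies Assumption~\ref{As:Q} with the same $q_s$.
\end{Rmk}

\section{Conclusion}
We proved the convergence theorem of GenQSGD from three moment bounds, one smoothness inequality per global iteration, and the nonnegativity of a square. The proof needs no descent analysis of the local iterations and no separate one for quantization. It recovers the original bound under the original assumptions and also covers the global models and varying step sizes.

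\end{document}
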